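# BAYES ESTIMATION WITH SPHERICALLY SYMMETRIC, NON-CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

## Summary

A parameter $\theta\in\mathbb R^n$ is estimated under the loss $W(|\theta-a|)$. For convex $W$, Umbach characterized the Bayes estimates by a first-order condition. We show that convexity can be dropped when the posterior density is log-concave: it suffices that $\log(rW'(r))$ be a non-decreasing concave function of $\log r$. The first-order condition then has exactly one solution, which is the Bayes estimate. The dimension is arbitrary and no symmetry of the posterior is assumed. Every power loss $r^p$, $p>0$, is covered. As a consequence, O'Hara's conjecture on the uniqueness of radial centers of a convex body holds for all orders greater than the dimension.

*Key words and phrases:* Bayes estimation, non-convex loss, log-concave density, radial center.

## 1. Introduction

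Umbach [17] studied the minimizers of the posterior risk

$$U(a)=\int_{\mathbb R^n}W(|\theta-a|)\,dF(\theta),$$

where $|\cdot|$ is the Euclidean norm and $W$ is convex, non-decreasing, differentiable and not constant. He proved that they form a non-empty compact convex set, described by a first-order condition. When $F$ has a density, that condition is

$$\int_{\mathbb R^n}W'(|\theta-a|)\frac{\theta-a}{|\theta-a|}\,dF(\theta)=0. \tag{1.1}$$

Later uniqueness theorems for general $F$, such as those of Laugesen [7] and of Lee and Jung [8], also rest on convexity.

Without convexity something must be assumed about $F$. For $W(r)=r^p$ with $p<1$, two equal atoms already give two isolated minimizers. Positive results are known in the following situations.

* For $n=1$ and a log-concave density, Ibragimov's theorem [5] makes the risk unimodal; see also Mizera [9].
* For symmetric unimodal densities one has Anderson's inequality [1]; see also Tatsuoka and Tyler [16].
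* If $W$ is bounded, and both $W(\infty)-W$ and the density are log-concave, Prékopa's theorem [13] applies.

Kent and Tyler [6] obtain uniqueness for certain non-convex losses in a different problem, where a scatter matrix is optimized together with the location. For the uniform distribution on a convex body, uniqueness under power losses is part of a conjecture of O'Hara [10], [11]. For $0<p<1$ it has been established under additional conditions on the shape of the body [11], [12], [15].

Here we treat every log-concave density on $\mathbb R^n$ and every loss with the following property.

**(W)** $W$ is continuous on $[0,\infty)$, $W(0)=0$, $W'>0$ on $(0,\infty)$, and $\log(rW'(r))$ is a non-decreasing concave function of $\log r$.

In other words,

$$\eta(r)=1+\frac{rW''(r)}{W'(r)}$$

is non-negative and non-increasing. Convexity of $W$ would require $\eta\ge1$. Examples are $r^p$ for $p>0$, $(1+r^q)^{p/q}-1$ for $0<p\le q$, $\log(1+r^q)$ for $q>0$, and the Huber-type losses with $W'(r)=\min(r,r^{p-1})$ for $0\le p\le1$.

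We prove that (1.1) then has exactly one solution, and that $U$ is non-decreasing on every ray issuing from it (Theorems 1 and 2). This holds although the sublevel sets of $U$ need not be convex.

The proof perturbs an extremal log-concave function. That idea comes from the localization method, in the form given by Fradelizi and Guédon [3]. We keep all $n$ equations in (1.1) and balance the perturbations over many edges of an epigraph. This step was suggested by Maxwell's equilibrium stresses on convex polyhedra, and by the role of the barycenter condition in the Christoffel–Minkowski problem [4]. Concavity on the logarithmic scale, as a hypothesis on a radial weight, appears in the work of Cordero-Erausquin and Rotem [2] on symmetric sets.

Section 2 solves the minimization problem. Section 3 passes to Bayes estimators, and Section 4 to radial centers. A concentration result used in Section 2 is proved in the Appendix.

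## 2. The minimization problem

Throughout, $W$ satisfies (W) and $F$ has a log-concave density. Log-concave functions are taken upper semicontinuous. We use Prékopa's theorem [13], which says that marginals of log-concave functions are log-concave. We also use the fact that a log-concave function with finite positive integral is bounded by $Ce^{-|x|/C}$ for some $C$.

Since $rW'(r)$ is positive and non-decreasing, $W(r)\to\infty$. Hence the set $M$ of minimizers of $U$ is non-empty and compact. By separation, every solution of (1.1) is interior to the support of $F$.

If $\eta\ge1$ everywhere, then $W$ is convex and Theorem 1 below is contained in [17]. Theorem 2 is then also immediate. Indeed, on a segment in $M$ the function $W(|\theta-\cdot|)$ would be affine for $F$-almost all $\theta$, and this fails for $\theta$ near the midpoint. We therefore assume that $\eta(r)<1$ for large $r$. Since $W(0)$ is finite, $\eta$ is not identically zero. It follows that, for some $p\in(0,1)$,

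$$W'(r)\le C(1+r^{p-1}),\qquad W'(r)\to0\quad(r\to\infty). \tag{2.1}$$

Thus $U$ is of class $C^1$, and (1.1) says that $\nabla U(a)=0$.

Put $L(x)=W(|x|)$ and $w(r)=W'(r)/r$. With $u=x/|x|$ we have

$$\nabla L=w\,x,\qquad \nabla^2L=w\{I-(2-\eta)uu^T\}.$$

Call $W$ *regular* if $\eta$ is continuous and equals a constant $\ge2$ near $0$. Then $L\in C^2(\mathbb R^n)$. Approximating $\eta$ at its continuity points, we obtain regular losses $W_j$ satisfying (W), such that $W_j'\to W'$ pointwise and the bound in (2.1) is uniform in $j$.

Fix a unit vector $e$ and take it as the first coordinate vector. Subscripts on $L$ denote partial derivatives. Write

$$x^\perp=x-x_1e,\qquad \bar x=x_1e-x^\perp,\qquad \mathcal C=\{x:x_1>|x^\perp|\},\qquad Y(b)=-\frac{\bar b}{|b|^2}.$$

For regular $W$, the inequality $L_{11}(b)<0$ implies that $b\in\mathcal C\cup(-\mathcal C)$ and $\eta(|b|)<1$.

Let $v=v_1e+\sigma\omega$ be a unit vector, where $\sigma=|v^\perp|$ and $\omega=0$ if $\sigma=0$. Put $P(x)=u_1^2+(u\cdot\omega)^2$. Then

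$$L_{11}-v^T(\nabla^2L)\bar v=\sigma^2w\{2(1-P)+\eta P\}\ge0. \tag{2.2}$$

**LEMMA 1.** *Let $W$ be regular and $L_{11}(b)<0$. For each $x\in\mathbb R^n$ there is $\nu\in[0,1)$ such that*

$$\int_0^1L_{11}\big((1-\tau)x+\tau b\big)(1-\tau)^{-\nu}d\tau\ \ge\ \nabla L(x)\cdot Y(b). \tag{2.3}$$

**PROOF.** Condition (W) is invariant under scaling, so let $|b|=1$. Use (2.2) with $v=b$, noting that $\sigma^2<1/2$. Put $z=(1-\tau)x+\tau b$ and

$$G(\tau)=(1-\tau)^{1-\nu}\nabla L(z)\cdot Y(b).$$

Since $G(1)=0$, the left side of (2.3) minus the right side is the integral of $(1-\tau)^{-\nu}L_{11}(z)+G'$. Now $(1-\tau)z'=b-z$ and $\nabla^2L(z)z=(\eta-1)wz$. Hence this difference equals

$$\int_0^1(1-\tau)^{-\nu}\,w\,\Big[\sigma^2\{2(1-P)+\eta P\}+(\eta-\nu)\,z\cdot\bar b\Big]d\tau, \tag{2.4}$$

with $w,\eta,P$ evaluated at $z$. Let $\tau_2$ be the first $\tau\in[0,1]$ with $|z|\le1$.

*The interval $[0,\tau_2]$.* If $\tau_2=0$, take $\nu=0$. Otherwise $|z|$ decreases on this interval, so $\eta(|z|)$ is non-decreasing and at most $\eta(1)<1$. The bracket in (2.4) is therefore at least

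$$(\eta-\nu)(\sigma^2+z\cdot\bar b).$$

The second factor is affine in $\tau$ and positive at $\tau=1$. Choose $\tau_1\in[0,\tau_2]$ so that this factor is non-positive on $[0,\tau_1)$ and non-negative on $(\tau_1,\tau_2]$. With $\nu=\eta(|z(\tau_1)|)$ the product is non-negative throughout. In both cases $\nu\le\eta(1)<1$.

*The interval $[\tau_2,1]$.* We may assume $\tau_2<1$. Here $\eta\ge\nu$, and the bracket is at least $(\eta-\nu)B(z)$, where

$$B(z)=\sigma^2P(z)+z\cdot\bar b .$$

Since $B(b)=1-\sigma^2>0$, we may also assume $x\ne b$. We need two facts.

(i) If $0<|z|^2\le z\cdot b$, then $B(z)\ge0$. This is clear if $z\cdot\bar b\ge0$. Otherwise, with $u=z/|z|$,
$$z\cdot\bar b\ge(u\cdot b)(u\cdot\bar b)=b_1^2u_1^2-\sigma^2(u\cdot\omega)^2\ge-\sigma^2P.$$

(ii) If $|z|=1$, then $B(z)\ge\sigma^2P-\sqrt P\ge\sigma^2-1=-B(b)$.

Let $z_*$ be the point nearest the origin on the line through $x$ and $b$, and let $d=(b-x)/|b-x|$. Then $b=z_*+s_*d$ with $s_*>0$. By (i), $B(z_*+sd)\ge0$ for $0<s\le s_*$.

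The sum $B(z_*+sd)+B(z_*-sd)$ is a fractional linear function of $s^2$, so it is monotone for $s>0$. Its limit at $s=0$ is non-negative by (i), or directly if $z_*=0$. Its value at $s_*$ is non-negative by (ii). Thus the sum is non-negative on $(0,s_*]$.

The non-negative factor $w(\eta-\nu)$ is the same at the two points $z_*\pm sd$, and $(1-\tau)^{-\nu}$ is at least as large at the later one. Pairing these points shows that $[\tau_2,1]$ also contributes a non-negative amount to (2.4). ∎

**LEMMA 2.** *If $b\in\mathcal C$, then $v^TDY(b)\,v\ge0$ for all $v$.*

**PROOF.** By homogeneity let $|b|=1$. The expression equals

$$-v\cdot\bar v+2(v\cdot\bar b)(v\cdot b)=(2b_1^2-1)v_1^2+|v^\perp|^2-2(v^\perp\cdot b^\perp)^2,$$

which is at least $(b_1^2-|b^\perp|^2)|v|^2$. ∎

If $V$ is a lower semicontinuous convex function and $\Psi$ is a function on its epigraph $\mathcal E$, put

$$q_\Psi(z)=\int_{V(z)}^\infty\Psi(z,y)e^{-y}dy. \tag{2.5}$$

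For a function $g(x,t)$ on $\mathbb R^n\times\mathbb R$, put

$$Z_g(t)=\int g(x,t)\,dx,\qquad N(g)=\int\nabla L(x)\,g(x,0)\,dx.$$

Let $\mathcal G$ be the class of log-concave $g$ with bounded support in $\{t\ge0\}$ such that $N(g)=0$ and $Z_g(t)\le Z_g(0)$ for all $t$. The next lemma is the main step.

**LEMMA 3.** *If $W$ is regular, then $\iint L_{11}(x)g(x,t)\,dx\,dt\ge0$ for every $g\in\mathcal G$.*

**PROOF.** Suppose that this fails for $g_0$. Choose $\kappa>0$ so small that $J(g_0)<0$, where

$$J(g)=\iint(L_{11}+\kappa)\,g .$$

*Step 1. A minimizer and a multiplier.* Take a minimizing sequence $g_j$ for $J$ on $\{g\in\mathcal G:g\le g_0\}$. A subsequence of the convex functions $-\log g_j$ epi-converges to a lower semicontinuous convex function $V$, and converges pointwise on the interior of its domain ([14], Theorems 7.6 and 7.17). Put $g=e^{-V}$. Then $g\le g_0$, $\limsup g_j\le g$ everywhere, and $g_j\to g$ almost everywhere. So $J(g)$ is the infimum, and $\int g>0$.

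For almost all $t$,

$$Z_g(t)\le\liminf Z_{g_j}(0)\le\limsup Z_{g_j}(0)\le Z_g(0).$$

The function $Z_g$ is log-concave and upper semicontinuous, so it is continuous on its support. Therefore $Z_g\le Z_g(0)$ everywhere, and letting $t\downarrow0$ gives $Z_{g_j}(0)\to Z_g(0)>0$. Together with $\limsup g_j\le g$, this gives $g_j(\cdot,0)\to g(\cdot,0)$ in $L^1$. Thus $N(g)=0$ and $g$ is a minimizer. In particular, the origin is interior to the support of $g(\cdot,0)$.

Call $q=q_\Psi$ *admissible* if $\Psi$ is non-negative, bounded, continuous and convex on $\mathcal E$, and $Z_q(t)\ge Z_q(0)$ for all small $t>0$. For such $q$ and small $\varepsilon>0$, the function $g-\varepsilon q$ is log-concave by Prékopa's theorem. Its marginal $Z_g-\varepsilon Z_q$ is log-concave and has a local, hence global, maximum at $0$. By minimality, no admissible $q$ has both $N(q)=0$ and $J(q)>0$.

The admissible functions form a convex cone. Separation therefore gives $(\ell_0,\ell)\ne0$ with $\ell_0\ge0$ and $\ell_0J(q)+\ell\cdot N(q)\le0$ for all admissible $q$. The function $\Psi=\exp(k\ell\cdot x+Ct)$ gives an admissible $q$ when $C=C(k)$ is large. If $\ell\neq0$, this $q$ has $\ell\cdot N(q)>0$ for large $k$. Hence $\ell_0>0$, and we may normalize so that

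$$J(q)+\ell\cdot N(q)\le0\qquad\text{for all admissible }q. \tag{2.6}$$

*Step 2. Vertices and edges in $\{t>0\}$.* A *contact set* is a non-empty set $\{\Lambda=V\}$, where $\Lambda\le V$ is affine. Let $(b,t)$, with $t>0$, be an extreme point of a contact set. Then $(b,t,V(b,t))$ is an extreme point of $\mathcal E$. It therefore lies in arbitrarily small caps $\mathcal E\cap\{A>0\}$ with $A$ affine. Taking $\Psi=A_+$ in (2.6) gives

$$L_{11}(b)\le-\kappa. \tag{2.7}$$

Since $L_{11}(0)\ge0$, there is a fixed $\delta>0$ such that all these points $b$ lie in $\mathcal C_\delta\cup(-\mathcal C_\delta)$, where $\mathcal C_\delta=\mathcal C\cap\{x_1\ge\delta\}$.

We claim that no contact set in $\{t>0\}$ is a segment from $(x,t)$ to $(b,t')$ with $x\in-\mathcal C$ and $b\in\mathcal C$. Suppose there is one. Choose an affine function $\tau$ equal to $0$ and $1$ at its respective ends. Let $\phi(\tau)=(1-\tau)^{-\nu}$, with $\nu$ from Lemma 1, and apply Theorem A.1 on $[s_1,s_2]\subset(0,1)$.

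By part (d) of that theorem, $\Psi_k\le1/k$ near $t=0$ for large $k$. So $(\Psi_k-1/k)_+$ gives an admissible function with $N=0$. In (2.6) let $k\to\infty$, and then $s_1\downarrow0$ and $s_2\uparrow1$. By parts (a) and (c), the limiting mass outside $[s_1,s_2]$ is at most $\int_0^{s_1}\phi+\int_{s_2}^1\phi$, which tends to zero. We obtain

$$\int_0^1\big\{L_{11}((1-\tau)x+\tau b)+\kappa\big\}\phi(\tau)\,d\tau\le0.$$

This contradicts Lemma 1, because $x\cdot Y(b)>0$. The claim follows.

*Step 3. Only one cone occurs.* Define

$$H(a,t)=\sup_x\{a\cdot x-V(x,t)\},\qquad \Phi(a,c)=\sup_{t>0}\frac{H(a,t)-c}{t},$$

the latter on the open convex set $\mathcal D=\{(a,c):c>H(a,0)\}$. Let $\Gamma(a,c)$ be the set of $(b,t)$ that maximize $\{a\cdot b-V(b,t)-c\}/t$.

For small $t$ the numerator is negative and bounded away from zero, locally uniformly on $\mathcal D$. So $\Phi$ is finite and convex, and $\Gamma(a,c)$ is a compact contact set that stays away from $t=0$, locally uniformly. The formula for the subdifferential of a maximum gives

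$$\partial\Phi(a,c)=\{(b/t,-1/t):(b,t)\in\Gamma(a,c)\}. \tag{2.8}$$

No convex hull is needed, since the right side is a projective image of a convex set.

Suppose that some $\Gamma(a^0,c^0)$ has extreme points over both $\mathcal C$ and $-\mathcal C$. By (2.8), $\Phi$ as a function of $a_1$ alone has a strict minimum at that point. Minimize $\Phi$ over $a_1$ in a small fixed interval about $a_1^0$. For nearby values of $(a^\perp,c)$ the minimum is attained in the interior of the interval, and its value is convex in $(a^\perp,c)$.

Choose $(a^\perp,c)$ at which this value is differentiable, and a minimizing $a_1$. Then $\partial\Phi(a,c)$ has exactly one element with first coordinate zero. So $\Gamma(a,c)$ meets $\{b_1=0\}$ in exactly one point. That point is not extreme, by Step 2. Hence $\Gamma(a,c)$ is a segment with ends over opposite cones, which Step 2 excludes.

Each $\Gamma(a,c)$ therefore lies over just one of the sets $\pm\mathcal C_\delta$. The sign is locally constant, by upper semicontinuity of $\partial\Phi$, and $\mathcal D$ is connected. Replacing $e$ by $-e$ changes neither $L_{11}$ nor $Y$. We may thus assume that

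$$b\in\mathcal C_\delta\qquad\text{whenever }(b,t)\in\Gamma(a,c),\ (a,c)\in\mathcal D. \tag{2.9}$$

*Step 4. Balancing the edges that reach $t=0$.* Call $a$ *good* if the supremum defining $H(a,t)$ has a unique maximizer for every rational $t\ge0$ at which it is finite. Almost every $a$ is good, since convex functions are differentiable almost everywhere.

The function $H(\cdot,0)$ is Lipschitz and tends to infinity with $|a|$. By the coarea formula we can choose $c_0>\min H(\cdot,0)$ so that almost every boundary point of the convex body $Q=\{H(\cdot,0)\le c_0\}$ is good. Let $\mathbf n$ be the outer unit normal of $Q$.

Fix $c>c_0$, and let $\Phi_\rho$ be a mollification of $\Phi$ near $Q\times\{c\}$. By (2.8) and (2.9), $\nabla_a\Phi_\rho$ lies in $\mathcal C$ and is bounded away from $0$. Lemma 2 and the convexity of $\Phi_\rho$ give

$$\operatorname{div}_aY(\nabla_a\Phi_\rho)=\operatorname{tr}\big(DY\,\nabla_a^2\Phi_\rho\big)\ge0.$$

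Apply the divergence theorem on $Q$ and let $\rho\to0$. Limit points of $\nabla\Phi_\rho$ belong to $\partial\Phi$, so Fatou's lemma yields

$$\int_{\partial Q}\ \max_{(b,t)\in\Gamma(a,c)}\big(tY(b)+\ell\big)\cdot\mathbf n(a)\,dS(a)\ge0. \tag{2.10}$$

The integrand is bounded independently of $c$. We now find its limit as $c\downarrow c_0$.

Fix a good $a\in\partial Q$, and let $x$ be the maximizer for $H(a,0)$. Then $x=\nabla_aH(a,0)\neq0$ and $\mathbf n(a)=x/|x|$. The function $h(t)=H(a,t)$ is concave, continuous on its domain, and has $h(0)=c_0$. Let $[0,t_0]$ be the largest initial interval on which it is affine. In

$$\frac{h(t)-c}{t}=\frac{h(t)-h(0)}t-\frac{c-c_0}t$$

the first term on the right is constant on $(0,t_0]$, and strictly decreasing afterwards while it is finite. Hence the maximizing values of $t$ tend to $t_0$ as $c\downarrow c_0$. Limit points of the corresponding $b$ are maximizers for $H(a,t_0)$. There are two cases.

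*Case $t_0>0$.* Since $a$ is good, the maximizers for $0\le t\le t_0$ form a contact set that is a segment from $(x,0)$ to a point $(b,t_0)$. The integrand of (2.10) tends to $(t_0Y(b)+\ell)\cdot\mathbf n$.

By (2.7), Lemma 1 applies to $x$ and $b$. Use Theorem A.1 with $\tau=t/t_0$, $s_1=0$ and $\phi=(1-\tau)^{-\nu}$. Then $Z_{q_k}(t)=\phi(t/t_0)/t_0$ for small $t\ge0$, so $q_k$ is admissible. Also $N(q_k)\to\nabla L(x)/t_0$. Let $k\to\infty$ and then $s_2\uparrow1$ in (2.6). By (2.3),

$$\nabla L(x)\cdot Y(b)+\kappa+\ell\cdot\nabla L(x)/t_0\le0.$$

As $\nabla L(x)$ is a positive multiple of $\mathbf n$, the limit of the integrand is strictly negative.

*Case $t_0=0$.* The integrand tends to $\ell\cdot\mathbf n$, and $x_1\ge\delta$ by (2.9). Use Theorem A.1 with $\Lambda(z,t)=a\cdot z$, $\tau=t$, $s_1=0$ and $\phi=1$. The functions $q_k$ are admissible, and $N(q_k)\to\nabla L(x)$.

Given $s>0$, we can choose $s_2\in(0,s)$ so that $h$ is not affine on $[s_2,s]$. Then $\limsup\int q_k\le s$. Since $s$ is arbitrary, (2.6) gives $\ell\cdot\mathbf n\le0$.

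Thus the limit of the integrand in (2.10) is non-positive almost everywhere. It is strictly negative where $\mathbf n_1<0$, since only the first case can occur there. That part of $\partial Q$ has positive measure, which contradicts (2.10). ∎

We return to a general $W$. In the next lemma, points of $\mathbb R^n\times\mathbb R$ are written $(x,y)$.

**LEMMA 4.** *Let $\mu$ be a finite non-zero measure on $\mathbb R^{n+1}$ with a log-concave density, such that $\int\nabla L(x)\,d\mu=0$. Let $T$ be a finite concave function that is bounded and non-negative on the support of $\mu$. Then*

$$R(s)=\int L\big(x-(s+T(x,y))e\big)\,d\mu$$

*is non-decreasing for $s\ge0$.*

**PROOF.** First let $W$ be regular, and let the density $m$ of $\mu$ have bounded support. The function

$$g(x,t)=\int m(x+te,y)\,\mathbf 1\{0\le t\le s+T(x+te,y)\}\,dy$$

belongs to $\mathcal G$. By Lemma 3,

$$0\le\iint L_{11}g=\int\big\{L_1(x)-L_1(x-(s+T)e)\big\}d\mu=R'(s).$$

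In general, let $L^{(j)}$ correspond to the regular losses $W_j$, and let $\mu_j$ be the restriction of $\mu$ to the ball of radius $j$. By (2.1) and the exponential decay of $m$, the maps

$$N_j(a)=\int\nabla L^{(j)}(x)\,e^{a\cdot x}d\mu_j$$

converge in $C^1$ near $a=0$. The limit vanishes at $0$, and its derivative there is the positive definite matrix $\int w\,xx^Td\mu$. By the inverse function theorem, $N_j$ has a zero

$$a_j=O(|N_j(0)|) \tag{2.11}$$

for large $j$. Apply the first case to $L^{(j)}$ and $e^{a_j\cdot x}\mu_j$, and pass to the limit by dominated convergence. ∎

From now on, write the density of $F$ as $e^{-V}$, and let $\mu$ be the measure $e^{-y}dx\,dy$ on the epigraph of $V$. Its $x$-marginal is $F$.

**THEOREM 1.** *Suppose that $W$ satisfies* (W) *and $F$ has a log-concave density on $\mathbb R^n$. Then $M$ is non-empty, compact and convex, and $a\in M$ if and only if* (1.1) *holds. Moreover, $U$ is non-decreasing on every ray issuing from a point of $M$.*

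**PROOF.** A minimizer satisfies (1.1) because $U$ is differentiable. Conversely, let $a$ satisfy (1.1), and translate so that $a=0$. Lemma 4 with $T=0$ shows that $U(se)$ is non-decreasing for $s\ge0$. Since $e$ is arbitrary, $a\in M$. This monotonicity also makes $U$ constant on the segment between any two minimizers. ∎

It remains to exclude a segment of minimizers. If there is one, we may assume after a similarity transformation that

$$se\in M\qquad\text{for }|s|\le2. \tag{2.12}$$

For a smooth $\chi\ge0$, not identically zero and with compact support in $(-1,1)$, put

$$K(x)=\int L(x-se)\chi(s)\,ds.$$

By (2.1), $\nabla K$ is continuous and tends to zero at infinity. The function $K_{11}=\int L(x-se)\chi''(s)\,ds$ is continuous. It is also bounded, since $L_{11}$ is bounded outside a ball.

**LEMMA 5.** *Assume* (2.12). *If $\Psi\ge0$ is finite and convex on $\mathbb R^{n+1}$, and $q_\Psi\le Ce^{-|x|/C}$ for some $C$, then $\int K_{11}q_\Psi\le0$.*

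**PROOF.** Restricting $\mu$ to the convex set $\{\varepsilon\Psi\le1\}$ changes the integral $\int\nabla L(x+2e)\,d\mu=0$ by at most

$$\varepsilon\int_{\{\varepsilon\Psi>1\}}|\nabla L(x+2e)|\,\Psi\,d\mu=o(\varepsilon).$$

As in (2.11), there is $a_\varepsilon=o(\varepsilon)$ such that $\mu_\varepsilon=e^{a_\varepsilon\cdot x}\mathbf 1\{\varepsilon\Psi\le1\}\mu$ satisfies $\int\nabla L(x+2e)\,d\mu_\varepsilon=0$.

Apply Lemma 4 with the origin at $-2e$ and $T=1-\varepsilon\Psi$. It shows that $\int L(x+\varepsilon\Psi e-se)\,d\mu_\varepsilon$ is non-decreasing for $s\ge-1$. Integrating against $\chi'$ gives

$$\int K_1(x+\varepsilon\Psi e)\,d\mu_\varepsilon\le0.$$

On the other hand, $\int K_1\,d\mu=\int U(se)\chi'(s)\,ds=0$, so $\int K_1\,d\mu_\varepsilon=o(\varepsilon)$. Subtract, divide by $\varepsilon$, and use dominated convergence. ∎

**THEOREM 2.** *Under the assumptions of Theorem 1, the set $M$ consists of one point. Thus* (1.1) *has exactly one solution.*

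**PROOF.** Assume (2.12). For small $a\perp e$, the function $V(x)-a\cdot x$ tends to infinity with $|x|$. Put

$$h(s)=\sup_{x_1=s}\{a\cdot x-V(x)\}.$$

By Fubini's theorem we can choose such an $a$ for which the maximizer is unique for almost all $s\in(-1,1)$. Choose one such value $s_0$ that is not an endpoint of any of the countably many maximal non-degenerate intervals on which $h$ is affine.

A supporting line to $h$ at $s_0$ gives an affine $\Lambda\le V$ whose contact set $\Gamma$ meets $\{x_1=s_0\}$ in one point. The set $\Gamma$ is either that point, or a segment or ray crossing the hyperplane. It is not a full line, because $e^{-V}$ decays.

Let $b$ be an extreme point of $\Gamma$. Apply Lemma 5 with the small caps used for (2.7). It gives $K_{11}(b)\le0$ for every $\chi$, so $s\mapsto L(b-se)$ is concave on $(-1,1)$. This function has a strict minimum at $s=b_1$, and it is strictly convex where $|b_1-s|<|b^\perp|$. Therefore

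$$|b_1|\ge1+|b^\perp|. \tag{2.13}$$

In particular, $\Gamma$ is not a point. Reversing $e$ if necessary, we may parametrize $\Gamma$ as $b+\tau v$, $\tau\ge0$, where $|v|=1$, $v_1>0$ and $b_1\le-1-|b^\perp|$. Let $\lambda\in(0,\infty]$ be its length.

We claim that $v_1\ge|v^\perp|$. For finite $\lambda$ this follows from (2.13) at the two ends. For $\lambda=\infty$, consider

$$\Psi=(\Lambda(x)-y+x_1/j-1)_+ .$$

Then $q_\Psi$ has positive integral, decays exponentially, and vanishes outside

$$S_j=\{V-\Lambda\le x_1/j-1\}\subset\{x_1\ge j\}.$$

If $x^j\in S_j$, every limit point of $x^j/|x^j|$ is a direction in which $V-\Lambda$ is non-increasing, and hence equals $v$. If $|v^\perp|>v_1$, it follows that $|x^\perp|>|x_1|+1$ on $S_j$ for large $j$. Then $K_{11}>0$ on $S_j$, contrary to Lemma 5. This proves the claim.

By (2.2), first for regular losses and then by approximation,

$$I(\tau):=\int_0^\tau K_{11}(b+rv)\,dr\ \ge\ \bar v\cdot\nabla K(b+\tau v)-\bar v\cdot\nabla K(b).$$

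For $|s|<1$ we have $b-se\in-\mathcal C$, while $\bar v$ lies in the closure of $\mathcal C$. So $\bar v\cdot\nabla K(b)<0$. If $\lambda<\infty$, then likewise $\bar v\cdot\nabla K(b+\lambda v)>0$, and $I(\lambda)>0$. If $\lambda=\infty$, then $\liminf_{\tau\to\infty}I(\tau)>0$, because $\nabla K$ vanishes at infinity. In both cases, for small $\varepsilon>0$,

$$\int_0^\lambda K_{11}(b+\tau v)\,e^{-\varepsilon\tau}d\tau>0. \tag{2.14}$$

Now apply Theorem A.1 with $\tau=(x_1-b_1)/v_1$, $\phi=e^{-\varepsilon\tau}$ and $[s_1,s_2]\subset(0,\lambda)$. On the slab $s_1\le\tau\le s_2$, the function $q_k$ is bounded by a multiple of $e^{-V}$. On each side of the slab it is log-concave, and integrable for large $k$. So Lemma 5 gives $\int K_{11}q_k\le0$. Letting $k\to\infty$, and then $s_1\downarrow0$ and $s_2\uparrow\lambda$, contradicts (2.14). ∎

**REMARK.** The sublevel sets of $U$ need not be convex. In the complex plane let $U_0(z)=\int_0^1\log|z-s|\,ds$. Off the segment $[0,1]$ this is locally the real part of an analytic function $A$ with $A'=\log(z/(z-1))$. The second derivative of $U_0$ in the direction tangent to a level curve has the sign of $-\operatorname{Re}(A''/A'^2)$. This is negative at $z=\varepsilon(1+i)$ for small $\varepsilon$. Since $(r^p-1)/p\to\log r$, the negative sign persists for $W(r)=r^p$ with small $p$, and $F$ uniform on a thin rectangle around the segment.

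## 3. Bayes estimators

Let the observation $\xi$ take values in any measurable space, with marginal law $\Pi$ and posterior kernel $F(\cdot\,|\xi)$. Suppose that $W$ satisfies (W) and that $F(\cdot\,|\xi)$ has a log-concave density for $\Pi$-almost all $\xi$. The latter holds whenever the prior density and the likelihood are log-concave in $\theta$. Examples are natural exponential families and logistic or probit regression, with a log-concave prior that may be restricted to a convex set.

**THEOREM 3.** *For $\Pi$-almost all $\xi$, the equation*

$$\int_{\mathbb R^n}W'(|\theta-a|)\frac{\theta-a}{|\theta-a|}\,dF(\theta|\xi)=0$$

*has exactly one solution $a=\delta^*(\xi)$, and $\delta^*$ is measurable. If some estimator has finite Bayes risk, then an estimator is Bayes if and only if it equals $\delta^*$ almost everywhere.*

**PROOF.** Discard a null set. By Theorems 1 and 2, the solution exists, is unique, and is the only minimizer of the posterior risk $U(\cdot\,|\xi)$.

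For a closed ball $B$, we have $\delta^*(\xi)\in B$ exactly when $\inf_BU(\cdot\,|\xi)=\inf_{\mathbb R^n}U(\cdot\,|\xi)$. Both infima can be taken over countable sets, so $\delta^*$ is measurable.

The Bayes risk of an estimator $\delta$ is $\int U(\delta(\xi)|\xi)\,d\Pi(\xi)$. Its integrand exceeds that of $\delta^*$ wherever $\delta\ne\delta^*$, which gives the last assertion. ∎

## 4. An application

Let $\Omega\subset\mathbb R^n$ be a convex body. For $\alpha>n$, a *radial center of order $\alpha$*, or *$r^{\alpha-n}$-center*, is a minimizer of

$$a\mapsto\int_\Omega|\theta-a|^{\alpha-n}d\theta. \tag{4.1}$$

There are corresponding definitions for $\alpha\le n$. O'Hara [10] proved uniqueness for $\alpha\le1$ and for $\alpha\ge n+1$, and he conjectured it for every $\alpha$; see [11]. The next theorem settles the whole interval $n<\alpha<n+1$ in every dimension.

**THEOREM 4.** *For every convex body $\Omega\subset\mathbb R^n$ and every $\alpha>n$, the function* (4.1) *has exactly one critical point. This point is interior to $\Omega$ and is the unique radial center of order $\alpha$.*

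**PROOF.** The uniform density on $\Omega$ is log-concave, and $W(r)=r^{\alpha-n}$ satisfies (W) with $\eta\equiv\alpha-n$. Apply Theorems 1 and 2. ∎

The orders $1<\alpha\le n$ fall outside condition (W) and are not treated here.

## Appendix

The following result concentrates a convex perturbation on an edge, with a prescribed log-convex weight along the edge.

Let $V$ be lower semicontinuous and convex on $\mathbb R^d$, with $0<\int e^{-V}<\infty$. Let $\Lambda$ and $\tau$ be affine, with $\tau$ non-constant. Assume that $V-\Lambda$ has bounded sublevel sets on each hyperplane $\{\tau=s\}$, and put

$$h(s)=\sup_{\tau=s}(\Lambda-V).$$

Let $s_1<s_2$ be interior points of $\tau(\operatorname{dom}V)$. When $\operatorname{dom}V$ is bounded, $s_1$ may instead be the least point of that interval, provided the section of $\operatorname{dom}V$ at $s_1$ has positive $(d-1)$-dimensional measure. In that case only $s\ge s_1$ is considered.

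Let $\phi$ be positive, log-convex and $C^1$ on $[s_1,s_2]$. Extend it to $\tilde\phi$ by continuing $\log\phi$ along its tangents at the endpoints.

**THEOREM A.1.** *There are continuous convex functions $\gamma_k$ such that the convex functions*

$$\Psi_k(z,y)=\exp\{k(\Lambda(z)-y)+\gamma_k(\tau(z))\},$$

*and the densities $q_k=q_{\Psi_k}$ defined by* (2.5), *have the following properties as $k\to\infty$.*

(a) *The density of $\tau$ under $q_k$ equals $\phi$ on $[s_1,s_2]$ and is at most $\tilde\phi$ elsewhere.*

(b) *If $s\in[s_1,s_2]$ and $\Lambda-V$ has a unique maximizer on $\{\tau=s\}$, the conditional law given $\tau=s$ converges weakly to the point mass there.*

(c) *If $s>s_2$ and $h$ is not a finite affine function on $[s_2,s]$, the mass of $\{\tau>s\}$ tends to zero. The analogous statement holds to the left of $s_1$.*

(d) *If $h=0$ on a neighborhood of $[s_1,s_2]$, then $\gamma_k/k\to0$ locally uniformly.*

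**PROOF.** Let $m_k$ be the density of $\tau$ under $e^{k(\Lambda-V)}e^{-V}/(k+1)$. It is log-concave by Prékopa's theorem, and it is positive and continuous on $[s_1,s_2]$. At a boundary point $s_1$, continuity follows from log-concavity and upper semicontinuity.

On a section of $\operatorname{dom}V$ of positive measure, convexity shows that $\{\Lambda-V>h(s)-\varepsilon\}$ has positive measure for every $\varepsilon>0$. Consequently

$$k^{-1}\log m_k(s)\to h(s). \tag{A.1}$$

If the maximizer on the section is unique, the supremum outside any neighborhood of it is less than $h(s)$. The same observation then proves (b), whatever the choice of $\gamma_k$.

Let $\lambda_k$ equal $\log m_k$ on $[s_1,s_2]$. Continue it linearly, using the right derivative at $s_2$ and, when $s_1$ is interior, the left derivative at $s_1$. Then $\lambda_k$ is concave and $\lambda_k\ge\log m_k$. Put $\gamma_k=\log\tilde\phi-\lambda_k$. The density of $\tau$ under $q_k$ is $\tilde\phi\,m_ke^{-\lambda_k}$, which proves (a).

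For (c) we may assume that $s$ is interior to $\tau(\operatorname{dom}V)$, since otherwise there is no mass beyond $s$. Concavity and (A.1) give $\liminf k^{-1}(\log m_k)'_+(s_2)\ge h'_+(s_2)$. Hence

$$\limsup k^{-1}\{\log m_k(s)-\lambda_k(s)\}\le h(s)-h(s_2)-h'_+(s_2)(s-s_2)<0.$$

So the density of $\tau$ at $s$ tends to zero. This density is log-concave on $[s_2,\infty)$ and has the fixed value $\phi(s_2)$ at $s_2$. Its integral beyond $s$ therefore tends to zero as well. The left side is treated in the same way.

In the situation of (d), the concave functions $k^{-1}\log m_k$ tend to zero near $[s_1,s_2]$. They do so uniformly on that interval, together with their one-sided derivatives. This proves (d). ∎
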